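\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\heading}[1]{\bigskip{\noindent\large\bf #1}\medskip}
\newcommand{\E}{{\rm E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\eye}{\mathcal{I}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{proposition}{\sc Proposition}

\title{Adaptive Estimation with Optimal Error Exponents in Single-index Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the index of a single-index regression can be estimated adaptively far beyond the range of the normal approximation. Under the linearity condition and finite Fisher information, one estimator does as well as is possible with a known link at every vanishing scale of error: in the central limit theorem, for all moderate deviations, and in Bahadur's sense. For errors of a fixed size, and predictors following a known scale mixture of normals, we find the exact minimax error exponent for a known link and attain it without knowing the link, on which nothing is assumed. Among spherical predictor distributions, only normal scale mixtures allow this bound to be attained for all links at once.
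\end{abstract}

\section{Introduction}

\subsection{Single-index Regressions}
Suppose we observe $n$ independent copies of $(X,Y)$, where $Y$ is real and $X\in\real^p$ with $p\ge2$ fixed. The regression is a single-index regression (Yin and Cook, 2005) if
\begin{equation}\label{eq:model}
Y\indep X\mid\beta_0\T X
\end{equation}
for some $\beta_0$ in the unit sphere $\Theta$. We call the conditional distribution $\eta_0(\cdot|t)$ of $Y$ given $\beta_0\T X=t$ the link. With an unknown link the sign of $\beta_0$ is not identified, and a natural distance is $\angle(b,c)=\arccos|b\T c|$.

Shao, Cook and Weisberg (2010) showed that under the linearity condition a one-step estimator has the limit distribution of the maximum likelihood estimator for known $\eta_0$. They require a $\sqrt n$-consistent initial estimator and a consistent estimator of the score. Delecroix, H\"ardle and Hristache (2003) and Ma and Zhu (2013) constructed semiparametrically efficient estimators under smoothness conditions, without linearity. Xu, Jia, Chen and Chen (2026) quantified the variance added by finite smoothing for normal predictors and independent errors. These efficiency results concern errors of order $n^{-1/2}$. They do not say whether ignorance of the link makes larger errors more likely, which is what matters at high confidence levels.

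We answer this question at two levels. For errors of size $\eps_n\to0$, ignorance of the link costs nothing in the exponent, and one estimator serves for all sequences $\eps_n$ (Theorem~\ref{thm:1}). This strengthens the conclusion of Shao, Cook and Weisberg and dispenses with their two auxiliary estimators. For errors of a fixed size $\eps$, it again costs nothing if $X$ is a normal scale mixture (Theorem~\ref{thm:2}). Here the link is arbitrary: it may be discontinuous, or have no density at all. Theorem~\ref{thm:3} is a converse.

\subsection{Linearity Condition}
Write $Q_b=I_p-bb\T$. For standardized predictors, the linearity condition of Li and Duan (1989) holds at $b\in\Theta$ if $\E[Q_bX|b\T X]=0$. If it holds at $\beta_0$, then (\ref{eq:model}) gives
\begin{equation}\label{eq:unbiased}
\E[Q_{\beta_0}Xf(\beta_0\T X,Y)]=0
\end{equation}
for every bounded $f$. This is Lemma 1 of Shao, Cook and Weisberg (2010).

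The condition holds at every $b$ exactly when $X$ is spherical (Eaton, 1986). We call $X$ a normal scale mixture if it has the law of $SZ$, where $Z\sim N(0,I_p)$ and $S\ge0$ is independent of $Z$. The normal and multivariate $t$ distributions are of this form. The uniform distribution on a ball is spherical but is not.

\subsection{Adaptive Estimation}
Adaptation in the sense of Stein (1956), Stone (1975) and Bickel (1982) compares limit distributions. Estimators may also be compared by the exponential rate of their error probabilities. Bahadur (1960) did so for small errors, and Sievers (1978) and Kester and Kallenberg (1986) for errors of a fixed size. Puhalskii and Spokoiny (1998) developed a general minimax theory for such rates, and Ermakov (2012) gave sharp lower bounds for moderate deviations.

The closest work we know on adaptation at high confidence concerns the center of a symmetric distribution. Gupta, Lee and Price (2023) obtained tail bounds with a smoothed Fisher information constant, for an estimator tuned to the confidence level. Compton and Valiant (2025) studied when two-point testing bounds can be attained up to logarithmic factors. A second relative is universal decoding, in which a receiver attains the random coding exponent of an unknown channel (Csisz\'ar and K\"orner, 1981; Feder and Lapidoth, 1998). That theory suggested Theorem~\ref{thm:2}. In our problem, however, the competing indices $b\T X$ form a correlated continuum, and comparing them in pairs does not give the right radius when $p>2$. Lemma~\ref{lem:BL} compares many of them at once.

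\section{Main Results}
Let $\mu$ be the law of $X$, and let $P_{\beta,\eta}$ be the law of $(X,Y)$ with index $\beta$ and link $\eta$. Write $P=P_{\beta_0,\eta_0}$, write $\Pn$ for the empirical measure, and let $(\Gamma_0,\beta_0)$ be an orthogonal matrix. Our first result uses three conditions.
\begin{enumerate}
\item[(C1)] $X$ has a Lebesgue density, mean zero and covariance $I_p$, and $\pm\beta_0$ are the only unit vectors satisfying (\ref{eq:model}).
\item[(C2)] The linearity condition holds at $\beta_0$.
\item[(C3)] The link has a density $\eta_0(y|t)$ with respect to a $\sigma$-finite measure, written $dy$, and $\sqrt{\eta_0(y|t)}$ is locally absolutely continuous in $t$ for each $y$. With $l=\partial_t\eta_0/\eta_0$, taken as zero where $\eta_0=0$, the information $\eye(\beta)=\E_{\beta,\eta_0}[XX\T l^2(\beta\T X,Y)]$ is finite near $\beta_0$ and continuous at $\beta_0$. The matrix $J=\Gamma_0\T\eye(\beta_0)\Gamma_0$ is nonsingular.
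\end{enumerate}
The efficient covariance for a known link is $V_0=\Gamma_0J^{-1}\Gamma_0\T$. In the next theorem the sign of the estimator is chosen so that $\hat\beta_n\T\beta_0\ge0$, and $1/0=\infty$. Proofs of the theorems are in the Appendix.

\begin{theorem}\label{thm:1}
There is an estimator $\hat\beta_n$, depending on the data only, with the following property. Under (C1)--(C3) there is a function $\varphi$ with mean zero and covariance $V\le V_0$ such that:
\begin{enumerate}
\item[(a)] $\hat\beta_n=\beta_0+\Pn\varphi+o_p(n^{-1/2})$.
\item[(b)] For every sequence $\eps_n\to0$ with $n\eps_n^2\to\infty$, the vector $(\hat\beta_n-\beta_0)/\eps_n$ obeys the large deviation principle with speed $n\eps_n^2$ and rate function $h\mapsto\sup_\xi(\xi\T h-\xi\T V\xi/2)$. In particular, for all $a\in\real^p$,
\begin{equation}\label{eq:md}
\frac1{n\eps_n^2}\log P\{|a\T(\hat\beta_n-\beta_0)|\ge\eps_n\}\to-\frac1{2a\T Va}\le-\frac1{2a\T V_0a}.
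\end{equation}
\item[(c)] If $\eps_n$ is replaced by a constant $\eps$, the upper and lower limits in $n$ of the left side of (\ref{eq:md}) both tend to $-1/(2a\T Va)$ as $\eps\downarrow0$.
\end{enumerate}
If the linearity condition holds at all $b$ near $\beta_0$, as it does for spherical $X$, then $\varphi=V_0Xl(\beta_0\T X,Y)$ and $V=V_0$.
\end{theorem}

In the last case, (a) is the expansion obtained by Shao, Cook and Weisberg. If linearity holds at $\beta_0$ alone, then $\mu$ itself may be informative about $\beta_0$, which is why we allow $V\le V_0$. Parts (b) and (c) hold although $X$ and the score may have only two moments. The exponent is the best possible for a known link. Bounds of the following kind are classical (see Ermakov, 2012), and we include a short proof under our conditions.

\begin{proposition}\label{prop:1}
Assume (C1) and (C3). Let $a\T V_0a>0$, $\eps_n\to0$ and $n\eps_n^2\to\infty$. Any estimator $t_n$, even one that uses $\eta_0$, $\mu$ and $\eps_n$, satisfies
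\[
\liminf_n\frac1{n\eps_n^2}\log\sup_{\|\beta-\beta_0\|\le\sqrt{\eps_n}}P_{\beta,\eta_0}\{|t_n-a\T\beta|\ge\eps_n\}\ge-\frac1{2a\T V_0a}.
\]
\end{proposition}

We now construct $\hat\beta_n$. Take a countable subset of $C_c^\infty(\real)$ that is dense for the norm $\|a\|_\infty+\|a'\|_\infty$ and closed under the reflection $t\mapsto-t$. List the products of its members with the indicators $1\{y\le v\}$, $v\in\mathbb Q\cup\{\infty\}$. Rescale them by positive constants, equal for mirror images, to get functions $f_j(t,y)=a_j(t)1\{y\le v_j\}$ with
$\sum_j(\|a_j'\|_1+\|a_j'\|_\infty+\|a_j''\|_\infty)^2\le1$. Put
\[
\psi_b(x,y)=\big(Q_bx\,f_j(b\T x,y)\big)_{j\ge1}\in\HH=\ell^2(\real^p).
\]
Let $\dot\psi_b$ be its derivative in $b$, and let $\chi_k=1\{\|X\|\le k\}$. Optimizers are always chosen measurably.

\medskip\noindent{\it Step 1.} Let $m$ be the largest power of two not exceeding $n^{1/4}$. Cut $\real$ into intervals $I_1,\dots,I_m$ of equal probability under the standard normal law $\Phi$. Let $\check\beta$ maximize over $\Theta$
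\[
H_m(b;\Pn)=\int\sum_{i=1}^m\frac{\Pn(b\T X\in I_i,\,Y\le v)^2}{\Pn(b\T X\in I_i)}\,d\Phi(v),\qquad 0/0=0.
\]

\noindent{\it Step 2.} Put $\hat\tau_0=p$ and $\hat\tau_k=1/k+|p-\Pn(\|X\|^2\chi_k)|$ for $k\ge1$. At level $k$, keep all observations with $\|X_i\|\le k$. Go through the others in increasing order of $\|X_i\|$, and keep them as long as the running sum of their $\|X_i\|^2$ is at most $4n\hat\tau_k$. Let $G_{n,k}(b)$ be $1/n$ times the sum of $\psi_b$ over the kept observations. Let $\bar\beta$ minimize
$\|G_{n,0}(b)\|+\|b-\check\beta\|^2$ over $\Theta$, and let $(\bar\Gamma,\bar\beta)$ be an orthogonal matrix.

\medskip\noindent{\it Step 3.} Write $A(D,\Omega)=(D^*\Omega^{-1}D)^{-1}D^*\Omega^{-1}$. For $k\ge1$ put
\[
\hat D_k=\Pn(\dot\psi_{\bar\beta}\chi_k)\bar\Gamma,\qquad
\hat\Omega_k=\Pn(\psi_{\bar\beta}\otimes\psi_{\bar\beta}\,\chi_k)+\hat\tau_k^{1/4}I.
\]
Let $\hat A_k=A(\hat D_k,\hat\Omega_k)$, replaced by zero if it is undefined or its norm exceeds $k$. The Newton step at level $k$ is $\delta_k=-\bar\Gamma\hat A_kG_{n,k}(\bar\beta)$. Put $\delta_0=0$.

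\medskip\noindent{\it Step 4.} Let $\hat k$ be the largest $k\le n$ such that $\|\delta_j\|\le\exp(-3^j)$ for all $j\le k$. Set
\[
\hat\beta_n=(\bar\beta+\delta_{\hat k})/\|\bar\beta+\delta_{\hat k}\|.
\]

Step 3 is the regularized method of moments of Carrasco and Florens (2000), applied to (\ref{eq:unbiased}). Step 4 is in the spirit of Lepski (1990), and of the mean estimators of Devroye, Lerasle, Lugosi and Oliveira (2016) that serve many confidence levels. It lets the observed lack of fit set the amount of regularization, so that an atypical sample is treated more cautiously than a typical one.

\bigskip
We turn to errors of a fixed size. From here on (C1)--(C3) are dropped, and a link is any Markov kernel from $\real$ to $\real$. For spherical $\mu$ define the Hellinger affinity
\[
\rho_\eta(\theta)=\int\sqrt{dP_{b,\eta}\,dP_{b',\eta}},\qquad b,b'\in\Theta,\quad b\T b'=\cos\theta.
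\]
It does not depend on the choice of $b$ and $b'$.

For bounded $g$ and $0\le r\le1$, let $\langle g\rangle_r=\E[g(N)g(N')]$, where $(N,N')$ is bivariate normal with standard marginals and correlation $r$. In terms of the Hermite coefficients of $g$ we have $\langle g\rangle_r=\sum_i\hat g_i^2r^i$. So $\langle g\rangle_r$ is nondecreasing in $r$ and is unchanged by reflecting $g$. The next lemma does for fixed errors what (\ref{eq:unbiased}) does for small ones.

\begin{lemma}\label{lem:BL}
Let $0<\eps\le\pi/4$, $r=\cos2\eps$ and $d=p^2+1$. Let $K\subset\Theta$ be compact, and suppose that for every $c\in\Theta$ some $b\in K$ has $\angle(b,c)\ge\eps$. Then there are $b_1,\dots,b_d\in K$ and weights $\lambda_j\ge0$ with sum one such that, for $Z\sim N(0,I_p)$ and all bounded measurable $g_j>0$,
\begin{equation}\label{eq:key}
\E\prod_jg_j(b_j\T Z)^{2\lambda_j}\le\prod_j\langle g_j\rangle_r^{\lambda_j}.
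\end{equation}
\end{lemma}

\begin{proof}
We use the inequality of Brascamp and Lieb (1976) in the geometric form of Ball (1989). If $v_j$ are unit vectors and $c_j\ge0$ satisfy $\sum c_jv_jv_j\T\le I_p$, then
\begin{equation}\label{eq:BL}
\E\prod_jg_j(v_j\T Z)^{c_j}\le\prod_j\{\E g_j(N)\}^{c_j}.
\end{equation}
(It is usually stated for $\sum c_jv_jv_j\T=I_p$. Adding terms with $g_j=1$ gives this version.)

Suppose first that the convex hull of $\{bb\T:b\in K\}$ contains a matrix $\sum\lambda_jb_jb_j\T\le I_p/2$. By Carath\'eodory's theorem $d$ terms suffice. Then (\ref{eq:BL}) bounds the left side of (\ref{eq:key}) by $\prod\langle g_j\rangle_0^{\lambda_j}$, and we are done.

Otherwise, the minimax theorem gives a matrix $R\ge0$ of trace one with $b\T Rb>1/2$ for all $b\in K$. Its largest eigenvalue $\gamma$ exceeds $1/2$. If $e$ is the corresponding unit eigenvector, then
\[
b\T Rb\le\gamma(e\T b)^2+(1-\gamma)\{1-(e\T b)^2\}=\tfrac12+(2\gamma-1)\{(e\T b)^2-\tfrac12\}.
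\]
Hence $(e\T b)^2>1/2$ on $K$. Changing the sign of $b_j$ only reflects $g_j$, so we may assume that $e\T b>1/\sqrt2$ on $K$.

Write the point of the convex hull of $K$ nearest to the origin as $c\cos\alpha$, with $c\in\Theta$ and $0\le\alpha<\pi/4$. Then $b\T c\ge\cos\alpha$ on $K$, so $\alpha\ge\eps$ by hypothesis. Also $c\cos\alpha=\sum\lambda_jb_j$ for $d$ points of $K$, not necessarily distinct, with $b_j\T c=\cos\alpha$. Thus $b_j=c\cos\alpha+u_j\sin\alpha$, where the $u_j$ are unit vectors orthogonal to $c$ and $\sum\lambda_ju_j=0$.

As in Ball (1991), lift the $u_j$ to the unit vectors $v_j=(c+u_j)/\sqrt2$. With $q=\cos2\alpha\in(0,r]$,
\[
\sum_j2\lambda_jv_jv_j\T=cc\T+\sum_j\lambda_ju_ju_j\T\le I_p,\qquad b_i\T b_j=q+(1-q)v_i\T v_j.
\]
So $(b_j\T Z)_j$ has the law of $(\sqrt qN+\sqrt{1-q}\,v_j\T Z)_j$, with $N$ independent of $Z$. Put $\bar g_j(s)=\E g_j(\sqrt qs+\sqrt{1-q}\,N)$. Applying (\ref{eq:BL}) given $N$, and then H\"older's inequality, we get
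\[
\E\prod_jg_j(b_j\T Z)^{2\lambda_j}\le\E\prod_j\bar g_j(N)^{2\lambda_j}\le\prod_j\{\E\bar g_j(N)^2\}^{\lambda_j}=\prod_j\langle g_j\rangle_q^{\lambda_j}.
\]
Since $q\le r$, this proves (\ref{eq:key}).
\end{proof}

For two points with equal weights, (\ref{eq:key}) is the Cauchy--Schwarz inequality for a positive definite kernel. The same positivity underlies the Sinkhorn divergence of Feydy et al.\ (2019).

\begin{theorem}\label{thm:2}
Let $X$ be a normal scale mixture and let $0<\eps\le\pi/4$. There is an estimator $\tilde\beta_n$, depending only on the data, $\mu$ and $\eps$, such that for every link $\eta$,
\begin{equation}\label{eq:ld}
\lim_n\frac1n\log\sup_{\beta\in\Theta}P_{\beta,\eta}\{\angle(\tilde\beta_n,\beta)\ge\eps\}=\log\rho_\eta(2\eps).
\end{equation}
Knowing the link does not help: for every spherical $\mu$, any estimator $b_n$, even one that uses $\eta$, satisfies
\begin{equation}\label{eq:ldlower}
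\liminf_n\frac1n\log\sup_{\beta\in\Theta}P_{\beta,\eta}\{\angle(b_n,\beta)\ge\eps\}\ge\log\rho_\eta(2\eps).
\end{equation}
\end{theorem}

The exponent does not depend on $p$. If $X$ is standard normal and $Y=\beta\T X+\sigma N$, then $\rho_\eta(2\eps)=(1+\sigma^{-2}\sin^2\eps)^{-1/2}$. If $Y={\rm sign}(\beta\T X)$, a case with no score function, then $\rho_\eta(2\eps)=1-2\eps/\pi$.

To construct $\tilde\beta_n$, write $X=SZ$ and let $Z'$ be an independent copy of $Z$, with $Y$ depending on $(S,Z,Z')$ through $X$ only. Fix nested partitions $\Pi_k$ of $\real^2$ into $k$ cells that together generate the Borel sets. Let $Y^{(k)}\in\{1,\dots,k\}$ label the cell containing $(S,Y)$, and let
\[
Z^{(k)}=\sqrt{1-k^{-2}}\,Z+Z'/k.
\]
The conditional law of $(Z^{(k)},Y^{(k)})$ given $(X,Y)$ is determined by $\mu$.

Let $\mathcal W_k$ be a finite set of functions $w(y|t)$ on $\{1,\dots,k\}\times\real$, Lipschitz in $t$ and with values in $[k^{-3},3]$, that has the following property. For every $[0,1]$-valued $\pi(y|t)$ that is $k$-Lipschitz in $t$, some $w\in\mathcal W_k$ satisfies
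\begin{equation}\label{eq:bracket}
w\ge\pi\ \mbox{ everywhere},\qquad w\le\pi+2k^{-3}\ \mbox{ for }|t|\le k.
\end{equation}
To get such a set, take a finite $(k^{-3}/2)$-net of these $\pi$ on $[-k,k]$, add $3k^{-3}/2$, and let each function rise with slope $k$ outside $[-k,k]$ until it reaches 3. Let $k=k(n)\to\infty$ so slowly that, for large $n$, the size of $\mathcal W_k$ and the sup norms and Lipschitz constants of all $\log w$ are at most $n$. With $r=\cos2\eps$, define
\[
\kappa_w(y)=\big\langle\sqrt{w(y|\cdot)}\big\rangle_r,\qquad
\ell_{w,b}(X,Y)=\E\left[\log\frac{w(Y^{(k)}|b\T Z^{(k)})}{\kappa_w(Y^{(k)})}\,\Big|\,X,Y\right],
\]
\begin{equation}\label{eq:tilde}
M_n(b)=\max_{w\in\mathcal W_k}\Pn\ell_{w,b},\qquad
\tilde\beta_n=\mathop{\rm argmin}_{c\in\Theta}\ \max_{b:\,\angle(b,c)\ge\eps}M_n(b).
\end{equation}
The extrema exist by continuity. The min-max rule is of the type used for known models by Puhalskii and Spokoiny (1998). For $\eps=0$, $M_n$ would be a version of the mutual information criterion of Yin and Cook (2005). The essential change is that the marginal distribution of the response is replaced by $\kappa_w$.

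Our last result shows that linearity, even in all directions, cannot replace the assumption on $X$ in Theorem~\ref{thm:2}.

\begin{theorem}\label{thm:3}
For a known spherical $\mu$ the following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is a normal scale mixture.
\item[(ii)] For each $\eps\in(0,\pi/4]$, one estimator satisfies (\ref{eq:ld}) for all links.
\item[(iii)] For each $b,b'\in\Theta$ with $0\le b\T b'<1$, there is one rule for deciding between $\beta=b$ and $\beta=b'$ whose sum of error probabilities has, for all links, the same exponential rate as that of the likelihood ratio test with the link known.
\end{enumerate}
\end{theorem}

\section{Discussion}
Shao, Cook and Weisberg suggested that the linearity condition can stand in for knowledge of the link. Our results show how far this goes. It is true at every vanishing scale of error. At a fixed scale it is true for normal scale mixtures, with no regularity of the link. For every other spherical distribution it fails, already in choosing between two given directions.

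Some limits should be noted. The results are asymptotic for each fixed link. Theorem~\ref{thm:1}, like the result it extends, treats the mean and covariance of $X$ as known, while Theorem~\ref{thm:2} uses all of $\mu$ and a prescribed $\eps$. The two theorems use different estimators, and neither is designed for fast computation. For spherical distributions that are not normal scale mixtures, we have not determined the best exponent for estimation over the whole sphere, with the link known or unknown.

\newpage
\heading{Appendix}

\noindent Until the end of the proof of Theorem~\ref{thm:1} we assume (C1)--(C3). Constants $C,c>0$ may depend on $p$ and $P$. Put $T=\beta_0\T X$, $W=\Gamma_0\T X$ and $p_b=\eta_0(y|b\T x)$. We first note that, as $b\to\beta_0$ in $\Theta$,
\begin{equation}\label{eq:dqm}
\sqrt{p_b}-\sqrt{p_{\beta_0}}=\tfrac12(b-\beta_0)\T x\,l\sqrt{p_{\beta_0}}+o(\|b-\beta_0\|)\quad\mbox{in }L^2(\mu\times dy).
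\end{equation}
The argument is standard. Let $b\to\beta_0$ along a sequence with $(b-\beta_0)/\|b-\beta_0\|\to h$. Since $T$ has a density, the difference quotients converge almost everywhere to $\frac12h\T x\,l\sqrt{p_{\beta_0}}$. Integrating along the geodesic, and using Jensen's inequality and the continuity of $\eye$, shows that the upper limit of their squared norms is at most $h\T\eye(\beta_0)h/4$. These two facts give convergence in $L^2$.

The $j$th component of $\dot\psi_bh$ is $(h\T x)Q_bx\,\partial_tf_j-(h\,b\T x+b\,h\T x)f_j$. Hence, for $b,b'$ in the unit ball,
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|\psi_b\|\le\|x\|,\qquad\|\dot\psi_b\|\le2\|x\|+\|x\|^2,\\
\|\dot\psi_b-\dot\psi_{b'}\|\le C(1+\|x\|)^3\|b-b'\|.
\end{gathered}
\end{equation}
So $G(b)=P\psi_b$ is Lipschitz and continuously differentiable, and $G(\beta_0)=0$ by (\ref{eq:unbiased}). Put $\psi=\psi_{\beta_0}$, $D=P\dot\psi_{\beta_0}\Gamma_0$, $\Sigma=P(\psi\otimes\psi)$ and $A_\lambda=A(D,\Sigma+\lambda I)$.

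\begin{lemma}\label{lem:infl}
$D$ is injective. As $\lambda\downarrow0$, $-\Gamma_0A_\lambda\psi$ converges in $L^2(P)$ to a function $\varphi$ with mean zero and covariance $V\le V_0$. If linearity holds near $\beta_0$, then $\varphi=V_0Xl$.
\end{lemma}

\begin{proof}
For a function $f(t,y)$ write
\[
D_f=\E[WW\T\partial_tf(T,Y)]-\E[Tf(T,Y)]I_{p-1}.
\]
If $f=\sum c_jf_j$ is a finite sum, the bounded operator $B_f:(z_j)\mapsto\sum c_j\Gamma_0\T z_j$ satisfies $B_f\psi=Wf$ and $B_fD=D_f$. Let $\mathcal C$ be the closure of the linear space of these pairs $(Wf,D_f)$, with the $L^2(P)$ norm on the first entry. We claim that
\begin{equation}\label{eq:claim}
(Wl,-J)\in\mathcal C.
\end{equation}

Let $i(t)=\int l^2\eta_0\,dy$, and let $O$ be the open set of points near which $i$ is Lebesgue integrable. The trace of $\eye$ is bounded on a cap around $\beta_0$. So, for almost every $x$, $b\mapsto i(b\T x)$ is integrable over that cap. The map $b\mapsto b\T x$ on $\Theta$ has nonzero derivative at $\beta_0$ unless $x$ is parallel to $\beta_0$. Therefore $P(T\in O)=1$.

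Take $f=a(t)1\{y\le v\}$ with $a\in C_c^\infty(O)$ and $v\in\mathbb Q\cup\{\infty\}$. By density, $(Wf,D_f)\in\mathcal C$. Let $\bar f(t)=\int f\eta_0\,dy$. Since $\int|l|\eta_0\,dy\le\sqrt{i(t)}$, Fubini's theorem shows that $\bar f$ is absolutely continuous, with
\[
\bar f'(T)=\E[\partial_tf+fl\mid T]\quad\mbox{almost surely}.
\]
The case $v=\infty$ gives $\E[l|T]=0$.

The function $\bar f$ has compact support, and $\bar f'$ is integrable for $\nu(dt)=dt+\E[\|W\|^2;T\in dt]$. Approximate $\bar f'$ in $L^1(\nu)$ by functions in $C_c^\infty(\real)$. Their Lebesgue integrals tend to zero, so subtracting vanishing multiples of a fixed bump function makes these integrals zero. The primitives then lie in $C_c^\infty(\real)$ and tend to $\bar f$ uniformly. Thus $(W\bar f,D_{\bar f})\in\mathcal C$. Subtracting and using (\ref{eq:model}), we find
\[
\big(W(f-\bar f),\,-\E[WW\T fl]\big)\in\mathcal C.
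\]
Linear combinations of such $f$ are dense among the functions of $(T,Y)$ in $L^2(\|W\|^2dP)$. Let them tend to $l$. Then $\bar f(T)=\E[f|X]$ tends to $\E[l|X]=0$ in the same norm, and (\ref{eq:claim}) follows.

By (\ref{eq:claim}), $B_fD$ is invertible for some $f$, so $D$ is injective. Let $\mathcal K$ be the $L^2(P)$ closure of the affine set $\{-A\psi\}$, where $A$ ranges over bounded operators with $AD=I_{p-1}$. Taking $A=D_f^{-1}B_f$ in (\ref{eq:claim}) shows that $J^{-1}Wl\in\mathcal K$.

For any $A$ with $AD=I_{p-1}$ we have $(A-A_\lambda)(\Sigma+\lambda I)A_\lambda^*=0$, and so
\[
A_\lambda\Sigma A_\lambda^*\le A\Sigma A^*+\lambda AA^*.
\]
Taking traces shows that the norm of $-A_\lambda\psi$ tends to the least norm in $\mathcal K$. Hence $-A_\lambda\psi$ converges to the element $\varphi^\circ$ of least norm. The display also shows that the covariance of $\varphi^\circ$ is at most that of any element of $\mathcal K$, and thus at most $J^{-1}$. Put $\varphi=\Gamma_0\varphi^\circ$.

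If linearity holds at $b$, then (\ref{eq:unbiased}) for $P_{b,\eta_0}$ gives
\[
G(b)=-\int\psi_b(\sqrt{p_b}+\sqrt{p_{\beta_0}})(\sqrt{p_b}-\sqrt{p_{\beta_0}})\,d\mu\,dy.
\]
As $b\to\beta_0$, $\psi_b(\sqrt{p_b}+\sqrt{p_{\beta_0}})\to2\psi\sqrt{p_{\beta_0}}$ in $L^2$, by Scheff\'e's lemma in $y$ and dominated convergence in $x$. With (\ref{eq:dqm}) this gives $D=-\E[\psi\,lW\T]$. So $\E[g\,lW\T]=I_{p-1}$ for all $g\in\mathcal K$. Then $g-J^{-1}Wl$ is orthogonal to $J^{-1}Wl$, which forces $\varphi^\circ=J^{-1}Wl$.
\end{proof}

Put $\tau_0=p$ and $\tau_k=1/k+P\{\|X\|^2(1-\chi_k)\}$ for $k\ge1$. Then $1/k\le\tau_k\le p+1$ and $\tau_k\to0$. Define $U_{n,k}$ and $R_{n,k}$ by
\[
U_{n,k}(b)=(\Pn-P)(\psi_b\chi_k),\qquad G_{n,k}=G+U_{n,k}+R_{n,k}.
\]

\begin{lemma}\label{lem:conc}
Let $k\ge0$, $nu^2\ge1$ and $2k^3u\le1$, with $u>0$. There is $C$ depending only on $p$ such that, with probability at least $1-Ce^{-nu^2}$,
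\[
\sup_{b\in\Theta}\|U_{n,k}(b)\|\le Cu,\qquad\sup_{b\in\Theta}\|R_{n,k}(b)\|\le C\sqrt{\tau_k}\,u,\qquad|\hat\tau_k-\tau_k|\le k^2u,
\]
\[
\|(\Pn-P)(\dot\psi_{\beta_0}\chi_k)\|+\|(\Pn-P)(\psi\otimes\psi\,\chi_k)\|\le Ck^2u.
\]
\end{lemma}

\begin{proof}
Since $P\|X\|^2=p$, the third bound is Hoeffding's inequality. It gives $2\tau_k\le4\hat\tau_k\le6\tau_k$. In the last bound the summands have Hilbert--Schmidt norm at most $Ck^2$. The Hilbert--Schmidt norms of the centered averages therefore have mean at most $Ck^2/\sqrt n$, and the bounded differences inequality applies.

Let $\omega(X)$ be an indicator with $\|X\|\omega\le B$ and $P(\|X\|^2\omega)\le\sigma^2$. Since $a_j(t)=\int a_j'(s)1\{t>s\}ds$,
\[
\sup_b\|(\Pn-P)(\psi_b\omega)\|\le\sup_{b,s,v}\|(\Pn-P)(X\omega1\{b\T X>s,Y\le v\})\|.
\]
The sets on the right form a VC class, so the right side has mean at most $C\sigma/\sqrt n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By Talagrand's inequality (Bousquet, 2002), applied to each coordinate,
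\begin{equation}\label{eq:tal}
\sup_b\|(\Pn-P)(\psi_b\omega)\|\le C(\sigma u+Bu^2)
\end{equation}
with probability at least $1-pe^{-nu^2}$. Taking $\omega=\chi_k$ proves the first bound.

For the second, take $B=\sqrt{\tau_k}/(2u)$ and $\omega=1\{k<\|X\|\le B\}$. By Bernstein's inequality, $\Pn(\|X\|^2\omega)\le2\tau_k$ except with probability $\exp\{-3n\tau_k/(8B^2)\}\le e^{-nu^2}$. In that case all observations with $\|X_i\|\le B$ are kept. The kept observations with $\|X_i\|>\max(k,B)$ contribute at most $6\tau_k/B$ to $G_{n,k}$, and this region contributes at most $\tau_k/B$ to $G$. The rest of $R_{n,k}$ is bounded by (\ref{eq:tal}) with $\sigma^2=\tau_k$. All three terms are at most $C\sqrt{\tau_k}\,u$.
\end{proof}

\begin{lemma}\label{lem:cons}
For each $\delta>0$ there is $c>0$ such that $P\{\angle(\check\beta,\beta_0)>\delta\}\le e^{-cn}$ for large $n$.
\end{lemma}

\begin{proof}
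By martingale convergence, $H_m(b;P)$ increases to
\[
H(b)=\int\E[P(Y\le v|b\T X)^2]\,d\Phi(v)\le\int\E[P(Y\le v|X)^2]\,d\Phi(v).
\]
Equality holds exactly when $Y\indep X|b\T X$, that is, when $b=\pm\beta_0$.

On $0\le s\le t$ the partial derivatives of $s^2/t$ are bounded by 2 and 1. Hence $|H_m(b;P)-H_m(b;P')|\le3\|P-P'\|_1$ for all $m$, $b$ and $P'$. Rotating $b$ is equivalent to rotating $X$, and rotations act continuously on the density of $(X,Y)$ in $L^1(dx\,dy)$. So $H$ is continuous, and its maximum at $\pm\beta_0$ is well separated.

Let $F_n=\sup_b|H_m(b;\Pn)-H_m(b;P)|$. The VC bound gives $\E F_n\le Cm/\sqrt n\to0$. Changing one observation changes $F_n$ by at most $6/n$. So $F_n$ exceeds any positive constant only with exponentially small probability. Finally,
$H(\check\beta)\ge H_m(\check\beta;P)\ge H_m(\beta_0;P)-2F_n$, and $H_m(\beta_0;P)\to H(\beta_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
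Fix any $\eps_n\to0$ with $s_n=n\eps_n^2\ge1$. Call events $E_n$ negligible if $s_n^{-1}\log P(E_n)\to-\infty$. Write $\xi_n=o_e(a_n)$ if $\{\|\xi_n\|>\delta a_n\}$ is negligible for each $\delta>0$. Write $\xi_n=O_e(a_n)$ if
\[
\lim_{L\to\infty}\limsup_ns_n^{-1}\log P(\|\xi_n\|>La_n)=-\infty.
\]
These symbols obey the usual rules for sums and products, and for $\eps_n=n^{-1/2}$ they are $o_p$ and $O_p$. Events of probability $e^{-cn}$ are negligible. Taking $u$ to be a large multiple of $\eps_n$ turns the bounds of Lemma~\ref{lem:conc} into $O_e$ statements.

Since $\psi_{-b}$ is a fixed permutation of $\psi_b$, Steps 2--4 commute with a change of sign. We may therefore assume that $\check\beta\T\beta_0\ge0$.

\medskip\noindent{\it The initial estimator.} By Lemma~\ref{lem:conc}, $\Delta=\sup_b\|G_{n,0}(b)-G(b)\|=O_e(\eps_n)$. Since $D$ is injective, there are $c>0$ and $0<\delta\le c/4$ such that $\|G(b)\|\ge c\|b-\beta_0\|$ whenever $b\in\Theta$ and $\|b-\beta_0\|\le3\delta$. By Lemma~\ref{lem:cons}, outside a negligible event $\|\check\beta-\beta_0\|\le\delta$ and $\Delta\le\delta^2$. The definition of $\bar\beta$ gives
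\[
\|G(\bar\beta)\|+\|\bar\beta-\check\beta\|^2\le2\Delta+\|\beta_0-\check\beta\|^2.
\]
This implies first that $\|\bar\beta-\beta_0\|\le3\delta$, and then that $c\|\bar\beta-\beta_0\|\le2\Delta+2\delta\|\bar\beta-\beta_0\|$. Hence $\bar\beta-\beta_0=O_e(\eps_n)$.

With $\bar h=\Gamma_0\T\bar\beta$ we have $\bar\beta-\beta_0=\Gamma_0\bar h+O_e(\eps_n^2)$. The steps $\delta_k$ do not depend on the choice of $\bar\Gamma$, so we may take $\bar\Gamma-\Gamma_0=O_e(\eps_n)$.

\medskip\noindent{\it A deterministic level.} For large $n$ define $k_n$ by
\[
\exp(-3^{k_n+1})<\eps_n^{1/2}\le\exp(-3^{k_n}).
\]
Then $k_n\to\infty$ and $k_n=O(\log\log(1/\eps_n))$. Let $k$ be one of the three sequences $k_n$, $k_n+1$, $k_n+2$. Write $\tau=\tau_k$ and $\lambda=\tau^{1/4}$. Any fixed power of $k$ times any positive power of $\eps_n$ is $o(1/k)$, and hence $o(\tau)$.

Splitting at $\|x\|=k$ and using (\ref{eq:bounds}) gives $\|\dot G(b)-\dot G(\beta_0)\|\le C(k^3\|b-\beta_0\|+\tau)$. Thus $G(\bar\beta)=D\bar h+O_e(\tau\eps_n)$. By (\ref{eq:bounds}) and Lemma~\ref{lem:conc}, $U_{n,k}(\bar\beta)=U_{n,k}(\beta_0)+O_e(k^3\eps_n^2)$. Therefore
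\begin{equation}\label{eq:Gexp}
G_{n,k}(\bar\beta)=D\bar h+U_{n,k}(\beta_0)+O_e(\tau^{1/2}\eps_n)=O_e(\eps_n).
\end{equation}
The same bounds, with $|\hat\tau_k^{1/4}-\lambda|\le|\hat\tau_k-\tau|^{1/4}$, give
\[
\hat D_k=D+O_e(\tau),\qquad\hat\Omega_k=\Omega+O_e(\tau),\qquad\mbox{where }\Omega=\Sigma+\lambda I.
\]
Now $\|\Omega^{-1}\|\le\tau^{-1/4}$, and $D^*\Omega^{-1}D\ge D^*D/\|\Omega\|$ is bounded away from zero. It follows that $\|A_\lambda\|\le C\tau^{-1/4}$, that $\hat\Omega_k^{-1}-\Omega^{-1}=O_e(\tau^{1/2})$, and that $A(\hat D_k,\hat\Omega_k)-A_\lambda=O_e(\tau^{1/4})$. Since $\tau^{-1/4}\le k^{1/4}$, the replacement by zero in Step 3 occurs only on a negligible event. From (\ref{eq:Gexp}) and $A_\lambda D=I_{p-1}$ we get
\[
\hat A_kG_{n,k}(\bar\beta)=\bar h+A_\lambda U_{n,k}(\beta_0)+O_e(\tau^{1/4}\eps_n).
\]
Put $\varphi_k=-\Gamma_0A_\lambda\psi\chi_k$. We have shown that
\[
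\bar\beta+\delta_k-\beta_0=(\Pn-P)\varphi_k+o_e(\eps_n).
\]

Here $\|\varphi_k\|_\infty\le Ck^{5/4}=o(1/\eps_n)$. Also $\varphi_k\to\varphi$ in $L^2(P)$, by Lemma~\ref{lem:infl} and because $A_\lambda\psi(1-\chi_k)$ has $L^2$ norm at most $C\tau^{1/4}$. Bernstein's inequality therefore gives $(\Pn-P)(\varphi_k-\varphi_{k_n})=o_e(\eps_n)$ and $(\Pn-P)\varphi_{k_n}=O_e(\eps_n)$. So for each of the three sequences, $\delta_k=O_e(\eps_n)$ and
\begin{equation}\label{eq:three}
\bar\beta+\delta_k-\beta_0=(\Pn-P)\varphi_{k_n}+o_e(\eps_n).
\end{equation}

\noindent{\it The selected level.} Apply Lemma~\ref{lem:conc} with $u=\eps_n^{3/4}$ at all levels $j\le k_n$. The total failure probability $Ck_n\exp(-s_n\eps_n^{-1/2})$ is negligible. So is the event $\|\bar\beta-\beta_0\|>\eps_n^{3/4}$. Outside these events, for large $n$ and all $j\le k_n$,
\[
\|\delta_j\|\le j\|G_{n,j}(\bar\beta)\|\le Ck_n\eps_n^{3/4}\le\eps_n^{1/2}\le\exp(-3^j).
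\]
Hence $\hat k\ge k_n$. If $\hat k\ge k_n+2$, then both $\delta_{\hat k}$ and $\delta_{k_n+2}$ have norm at most $\exp(-3^{k_n+2})<\eps_n^{3/2}$. In every case, then, $\delta_{\hat k}$ is within $2\eps_n^{3/2}$ of one of the three steps in (\ref{eq:three}). Since $\delta_{\hat k}\perp\bar\beta$, normalization has an effect of at most $\|\delta_{\hat k}\|^2$. We conclude that
\begin{equation}\label{eq:final}
\hat\beta_n-\beta_0=(\Pn-P)\varphi_{k_n}+o_e(\eps_n).
\end{equation}

\noindent{\it Conclusion.} Taking $\eps_n=n^{-1/2}$ in (\ref{eq:final}) proves (a). If $s_n\to\infty$, then for each $\xi\in\real^p$,
\[
\frac1{s_n}\log\E\exp\Big\{\frac{s_n}{\eps_n}\xi\T(\Pn-P)\varphi_{k_n}\Big\}
=\frac1{\eps_n^2}\log Pe^{\eps_n\xi\T(\varphi_{k_n}-P\varphi_{k_n})}\to\frac{\xi\T V\xi}2,
\]
because $\eps_n\|\varphi_{k_n}\|_\infty\to0$. The limit is finite and differentiable, so the G\"artner--Ellis theorem gives the large deviation principle for $(\Pn-P)\varphi_{k_n}/\eps_n$. The exponential equivalence (\ref{eq:final}) transfers it to $(\hat\beta_n-\beta_0)/\eps_n$ (Dembo and Zeitouni, 1998, Theorems 2.3.6 and 4.2.13). This is (b).

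If (c) failed, we could choose $n_j\uparrow\infty$ and $\eps_{n_j}\to0$ with $n_j\eps_{n_j}^2\ge j$ along which (\ref{eq:md}) fails. Setting $\eps_n=n^{-1/4}$ for the other $n$ would contradict (b). The last assertion of the theorem is part of Lemma~\ref{lem:infl}.
\end{proof}

The lower bounds use the following form of the argument of Chernoff (1952). Let $q_1,q_2$ be densities with affinity $\rho=\int\sqrt{q_1q_2}>0$. Let $L=\log(q_1/q_2)$, and let $\E_*$ denote expectation under the density $\sqrt{q_1q_2}/\rho$. The sum of the error probabilities of any rule for deciding between $q_1$ and $q_2$ from $n$ observations is at least that of the likelihood ratio test, which is
\begin{equation}\label{eq:two}
\rho^n\E_*e^{-|\sum_iL_i|/2}\ge\rho^n\exp\big\{-\tfrac12n|\E_*L|-\tfrac12(n\E_*L^2)^{1/2}\big\}
\end{equation}
by Jensen's inequality. Since $(\sqrt{q_1}-\sqrt{q_2})^2=4\sqrt{q_1q_2}\sinh^2(L/4)$ where $q_1q_2>0$,
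\begin{equation}\label{eq:L2}
\rho\,\E_*L^2\le4\int(\sqrt{q_1}-\sqrt{q_2})^2.
\end{equation}
If an involution of the sample space exchanges the two laws, then $\E_*L=0$. In this symmetric case the least sum of error probabilities is $\rho^ne^{-O(\sqrt n)}$.

\begin{proof}[Proof of Proposition~\ref{prop:1}]
The proof of (\ref{eq:dqm}) did not use (C2). Fix $\delta>0$, let $h=(1+\delta)V_0a/(a\T V_0a)$, and let $\beta_\pm$ be the normalizations of $\beta_0\pm\eps_nh$. For large $n$ we have $a\T(\beta_+-\beta_-)>2\eps_n$. So $t_n$ yields a rule for deciding between $q_1=p_{\beta_+}$ and $q_2=p_{\beta_-}$ that errs only when $t_n$ errs by at least $\eps_n$.

By (\ref{eq:dqm}), $(\sqrt{q_1}-\sqrt{q_2})/\eps_n\to h\T x\,l\sqrt{p_{\beta_0}}$ in $L^2$. Hence
\[
\log\rho=-\frac{(1+\delta)^2\eps_n^2}{2a\T V_0a}+o(\eps_n^2),
\]
and $\E_*L^2=O(\eps_n^2)$ by (\ref{eq:L2}). The elementary bound $|2uv\log(u/v)-u^2+v^2|\le C|u-v|^3/(u+v)$ gives
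\[
\rho|\E_*L|\le C\int(\sqrt{q_1}-\sqrt{q_2})^2\,\frac{|\sqrt{q_1}-\sqrt{q_2}|}{\sqrt{q_1}+\sqrt{q_2}}=o(\eps_n^2),
\]
because the last ratio is at most one and tends to zero where $p_{\beta_0}>0$. Apply (\ref{eq:two}) and let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Take $b,b'\in\Theta$ with $b\T b'=\cos2\eps$. No direction is at an angle less than $\eps$ from both. The reflection that exchanges $b$ and $b'$ preserves $\mu$ and exchanges $P_{b,\eta}$ and $P_{b',\eta}$. The symmetric case of (\ref{eq:two}) now gives (\ref{eq:ldlower}), which is trivial if $\rho_\eta(2\eps)=0$. It remains to prove the upper bound in (\ref{eq:ld}).

\medskip\noindent{\it The smoothed link.} Under $P_{\beta,\eta}$, the law of $(S,Y)$ given $(Z,Z')$ is $\eta^*(\cdot|\beta\T Z)$, where $\eta^*(ds,dy|t)=P(S\in ds)\,\eta(dy|st)$. The vector $Z^{(k)}$ is standard normal, and given $Z^{(k)}$ the law of $(S,Y)$ is $\eta_k^*(\cdot|\beta\T Z^{(k)})$, where
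\[
\eta_k^*(\cdot|t)=\E\,\eta^*\big(\cdot\,\big|\sqrt{1-k^{-2}}\,t+N/k\big).
\]
Let $\pi_k(y|t)$ be the mass that $\eta_k^*(\cdot|t)$ gives to cell $y$ of $\Pi_k$. Differentiating the normal density shows that $\pi_k$ is $k$-Lipschitz in $t$. Choose $w_0\in\mathcal W_k$ satisfying (\ref{eq:bracket}) for $\pi_k$, and put $\rho_k=\sum_y\kappa_{w_0}(y)$. Neither depends on $\beta$. We claim that
\begin{equation}\label{eq:rhok}
\limsup_k\rho_k\le\rho_\eta(2\eps).
\end{equation}

By (\ref{eq:bracket}), the $L^2(\Phi)$ distance between $\sqrt{w_0(y|\cdot)}$ and $\sqrt{\pi_k(y|\cdot)}$ is $O(k^{-3/2})$, uniformly in $y$. So, with $N$ and $N'$ having correlation $r$,
\[
\rho_k=\E\sum_{B\in\Pi_k}\sqrt{\eta_k^*(B|N)\,\eta_k^*(B|N')}+O(k^{-1/2}).
\]
The sum can only increase if $\Pi_k$ is replaced by a coarser partition $\Pi_j$. For each fixed $B$, $\eta_k^*(B|\cdot)\to\eta^*(B|\cdot)$ in $L^1(\Phi)$, by the continuity of the Ornstein--Uhlenbeck semigroup. Thus, for every $j$,
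\[
\limsup_k\rho_k\le\E\sum_{B\in\Pi_j}\sqrt{\eta^*(B|N)\,\eta^*(B|N')}.
\]
As $j\to\infty$, martingale convergence shows that the sum decreases to the affinity of $\eta^*(\cdot|N)$ and $\eta^*(\cdot|N')$. The mean of this affinity is the mean affinity of $\eta(\cdot|SN)$ and $\eta(\cdot|SN')$, which is $\rho_\eta(2\eps)$. This proves (\ref{eq:rhok}).

\medskip\noindent{\it An exponential moment.} Let $\mathcal L$ be the set of all configurations $(b_j,\lambda_j)_{j\le d}$ of unit vectors and weights for which (\ref{eq:key}) holds. For such a configuration and $w_1,\dots,w_d\in\mathcal W_k$, put
\[
\Lambda=\sum_j\lambda_j\ell_{w_j,b_j}-\ell_{w_0,\beta}.
\]
Use in turn the conditional Jensen inequality, the bound $\pi_k\le w_0$, and (\ref{eq:key}) with $g_j=\sqrt{w_j(y|\cdot)}$. This gives
\begin{align}
\E_{\beta,\eta}\,e^\Lambda
&\le\sum_y\E\left[\pi_k(y|\beta\T Z)\frac{\kappa_{w_0}(y)}{w_0(y|\beta\T Z)}\prod_j\Big\{\frac{w_j(y|b_j\T Z)}{\kappa_{w_j}(y)}\Big\}^{\lambda_j}\right]\nonumber\\
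&\le\sum_y\kappa_{w_0}(y)=\rho_k.\label{eq:mgf}
\end{align}

\noindent{\it The error event.} Suppose that $\angle(\tilde\beta_n,\beta)\ge\eps$. Then the min-max value in (\ref{eq:tilde}) is at least $M_n(\beta)$. So the compact set $K=\{b:M_n(b)\ge M_n(\beta)\}$ satisfies the hypothesis of Lemma~\ref{lem:BL}. Since $M_n(\beta)\ge\Pn\ell_{w_0,\beta}$, it follows that $\Pn\Lambda\ge0$ for some configuration in $\mathcal L$ and some $w_1,\dots,w_d$.

Choose a deterministic $n^{-4}$-net inside the bounded set $\mathcal L$, with at most $n^C$ points. Let $\zeta=\E[\|Z^{(k)}\|\mid X]$. By the choice of $k(n)$,
\[
|\ell_{w,b}|\le2n,\qquad|\ell_{w,b}-\ell_{w,b'}|\le n\zeta\|b-b'\|.
\]
Since $\E e^\zeta\le\E e^{\|Z\|}$, the event $\Pn\zeta>n$ has probability at most $e^{Cn-n^2}$. Outside it, and for large $n$, moving to the nearest point of the net changes $\Pn\Lambda$ by at most $1/n$. So $n\Pn\Lambda\ge-1$ for one of at most $n^{C+d}$ deterministic choices of $\Lambda$. By Markov's inequality and (\ref{eq:mgf}),
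\[
\sup_\beta P_{\beta,\eta}\{\angle(\tilde\beta_n,\beta)\ge\eps\}\le e\,n^{C+d}\rho_{k(n)}^{\,n}+e^{Cn-n^2}.
\]
Together with (\ref{eq:rhok}) this proves the upper bound, also when $\rho_\eta(2\eps)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Theorem~\ref{thm:2} shows that (i) implies (ii). Given (ii), write $b\T b'=\cos2\eps$ and decide for whichever of $b,b'$ makes the smaller angle with the estimator. The exponential rate is at most $\log\rho_\eta(2\eps)$. By the symmetric case of (\ref{eq:two}) this is the rate of the likelihood ratio test, so (iii) holds.

Assume (iii). Take $b\perp b'$, and put $T=b\T X$ and $T'=(b')\T X$. For a measurable $f$ with $|f|\le\pi/8$, consider the two links for a response in $\{0,1\}$ given by
\[
\eta^\pm(\{1\}|t)=\sin^2\{\pi/4\pm f(t)\}.
\]
Both have $\rho_{\eta^\pm}(\pi/2)=\E\cos\{f(T)-f(T')\}$. Call this number $\rho$. The rule in (iii) errs with probability at most $\rho^ne^{o(n)}$ under $P_{b,\eta^+}$, and likewise under $P_{b',\eta^-}$.

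These two laws have affinity $\E\cos\{f(T)+f(T')\}$. They are exchanged by reflecting $X$ so as to swap $T$ and $T'$ while replacing $Y$ by $1-Y$. The symmetric case of (\ref{eq:two}) therefore gives
\[
0\le\E\cos\{f(T)-f(T')\}-\E\cos\{f(T)+f(T')\}=2\E[\sin f(T)\sin f(T')].
\]
By scaling, $\E[g(T)g(T')]\ge0$ for every bounded measurable $g$.

Write $\E e^{i\xi\T X}=\phi(\|\xi\|^2)$, and take $g(t)=\sum_jc_j\cos(\sqrt{s_j}\,t)$ with $s_j\ge0$. This yields $\sum_{i,j}c_ic_j\phi(s_i+s_j)\ge0$. A bounded continuous function on $[0,\infty)$ with this property is the Laplace transform of a finite measure on $[0,\infty)$ (Berg, Christensen and Ressel, 1984, Section 4.4). Since $\phi(0)=1$, we have $\phi(s)=\E e^{-sS^2/2}$ for some random variable $S\ge0$. This is (i).
\end{proof}

\heading{References}
\small
\begin{description}
\item[] Bahadur, R. R. (1960) On the asymptotic efficiency of tests and estimates. Sankhy\=a, 22, 229--252.
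\item[] Ball, K. (1989) Volumes of sections of cubes and related problems. Lecture Notes in Math., 1376, 251--260.
\item[] Ball, K. (1991) Volume ratios and a reverse isoperimetric inequality. J. London Math. Soc., 44, 351--359.
\item[] Berg, C., Christensen, J. P. R. and Ressel, P. (1984) Harmonic Analysis on Semigroups. Springer.
\item[] Bickel, P. J. (1982) On adaptive estimation. Ann. Statist., 10, 647--671.
\item[] Bousquet, O. (2002) A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. Acad. Sci. Paris, 334, 495--500.
\item[] Brascamp, H. J. and Lieb, E. H. (1976) Best constants in Young's inequality, its converse, and its generalization to more than three functions. Adv. Math., 20, 151--173.
\item[] Carrasco, M. and Florens, J.-P. (2000) Generalization of GMM to a continuum of moment conditions. Econometric Theory, 16, 797--834.
\item[] Chernoff, H. (1952) A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Statist., 23, 493--507.
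\item[] Compton, S. and Valiant, G. (2025) Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item[] Csisz\'ar, I. and K\"orner, J. (1981) Information Theory: Coding Theorems for Discrete Memoryless Systems. Academic Press.
\item[] Delecroix, M., H\"ardle, W. and Hristache, M. (2003) Efficient estimation in conditional single-index regression. J. Mult. Anal., 86, 213--226.
\item[] Dembo, A. and Zeitouni, O. (1998) Large Deviations Techniques and Applications, 2nd ed. Springer.
\item[] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016) Sub-Gaussian mean estimators. Ann. Statist., 44, 2695--2725.
\item[] Eaton, M. L. (1986) A characterization of spherical distributions. J. Mult. Anal., 20, 272--276.
\item[] Ermakov, M. (2012) The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities. Electron. J. Statist., 6, 2150--2184.
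\item[] Feder, M. and Lapidoth, A. (1998) Universal decoding for channels with memory. IEEE Trans. Inform. Theory, 44, 1726--1745.
\item[] Feydy, J., S\'ejourn\'e, T., Vialard, F.-X., Amari, S., Trouv\'e, A. and Peyr\'e, G. (2019) Interpolating between optimal transport and MMD using Sinkhorn divergences. Proc. AISTATS.
\item[] Gupta, S., Lee, J. C. H. and Price, E. (2023) Finite-sample symmetric mean estimation with Fisher information rate. Proc. COLT; arXiv:2306.16573.
\item[] Kester, A. D. M. and Kallenberg, W. C. M. (1986) Large deviations of estimators. Ann. Statist., 14, 648--664.
\item[] Lepski, O. V. (1990) On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 35, 454--466.
\item[] Li, K. C. and Duan, N. (1989) Regression analysis under link violation. Ann. Statist., 17, 1009--1052.
\item[] Ma, Y. and Zhu, L. (2013) Efficient estimation in sufficient dimension reduction. Ann. Statist., 41, 250--268.
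\item[] Puhalskii, A. and Spokoiny, V. (1998) On large-deviation efficiency in statistical inference. Bernoulli, 4, 203--272.
\item[] Shao, Y., Cook, D. and Weisberg, S. (2010) The linearity condition and adaptive estimation in single-index regressions. arXiv:1001.4802.
\item[] Sievers, G. L. (1978) Estimates of location: a large deviation comparison. Ann. Statist., 6, 610--618.
\item[] Stein, C. (1956) Efficient nonparametric testing and estimation. Proc. Third Berkeley Symp. Math. Statist. Prob., 1, 187--196.
\item[] Stone, C. J. (1975) Adaptive maximum likelihood estimators of a location parameter. Ann. Statist., 3, 267--284.
\item[] van der Vaart, A. W. and Wellner, J. A. (1996) Weak Convergence and Empirical Processes. Springer.
\item[] Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026) Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
\item[] Yin, X. and Cook, R. D. (2005) Direction estimation in single-index regressions. Biometrika, 92, 371--384.
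\end{description}

\end{document}
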